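\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\hD}{\widehat D}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Proof of Universality for the\\ Stochastic Extra-Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chakraborty, Rodomanov, Stich, and Nedi\'c showed that three adaptive step-size rules make the stochastic Extra-Gradient Method universal for variational inequalities with $(\delta,L)$-continuous mappings. We give a short, self-contained proof of their main theorem. Under each rule, the usual regret potential is at most a multiple of the inverse step size, while its increment is at most the step size times an error term. Multiplying the two estimates cancels the step size and bounds the square of the potential by the sum of the errors. The proof needs no virtual step size, no auxiliary iterates, and no optimization over parameters. It covers all three rules and every diameter estimate, and it lowers two constants of the theorem by a factor of $\sqrt2$.
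\end{abstract}

\section{Introduction}\label{sec_intro}

Monotone variational inequalities (VIs) include convex minimization and convex-concave games, and the Extra-Gradient Method (EGM) is a standard way to solve them \citep{korpelevich,nemirovski,juditsky}. Its classical step sizes depend on the regularity of the mapping and on the noise level. A method that attains the right rate without this information is called universal \citep{nesterov}. For stochastic VIs with bounded or Lipschitz mappings, such methods were given by \citet{bach} and \citet{ene}. Recently, \citet[Theorem~4.1]{crsn} proved universality over the wider class of $(\delta,L)$-continuous mappings. Their theorem treats three ways of updating the inverse step size $H_k$: two balance equations (Rules~1 and~2) and an AdaGrad-norm update (Rule~3). This paper simplifies its proof.

One line of analysis for such methods separates the iterations with small $H_k$ from those with large $H_k$. \citet{kavis} cut the sum at the time when $H_k$ crosses a threshold, and they introduce an auxiliary step-size sequence to handle noise. \citet{zhao} use a similar cut for H\"older-smooth functions. \citet{rodomanov_b} instead compare $H_k$ with a virtual constant $\bar H$, telescope the increments of $H_k$ truncated at $\bar H$, and optimize over $\bar H$. The proof of \citet{crsn}, which is the only one of their theorem that we know, follows this last scheme.

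A second line bounds the regret by a multiple of $H_T$ and then estimates $H_T$ from a recursion, typically for $H_k^2$. It appears in the analysis of AdaHedge \citep{derooij} and AdaFTRL \citep{orabona}, and for balance equations in \citet{rodomanov_a}. \citet[Lemmas~B.2 and~F.2]{crsn} use it for their distance-adaptive methods. They observe that it is simpler and also applies to Rules~1 and~2, but they obtain this simplification by leaving out Rule~3. Indeed, under Rule~3 the coefficient $H_k$ increases whenever the two oracle answers of an iteration differ, however large it already is. This growth is offset by a negative term in the regret, which $H_k$ does not record.

We run the squared recursion on the regret potential in place of $H_k$. The potential does record the negative term, so one induction serves all three rules. Squaring a regret is an old device, going back to \citet{blackwell}. Our contribution is its use to eliminate the adaptive step size from the analysis of EGM.

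\medskip\noindent\textbf{Contributions:}

(1) We prove a deterministic regret bound for Rules~1--3 that holds for arbitrary oracle answers (Lemma~\ref{lem_regret}).

(2) We deduce Theorem~4.1 of \citet{crsn} by taking one expectation, with two constants improved (Theorem~\ref{thm_main}). The noise is split off as in \citet{ene}. The rate for H\"older mappings follows with no separate treatment of the extreme exponents (Corollary~\ref{cor_holder}).

The complete proof of the theorem occupies Appendices~\ref{app_algo} and~\ref{app_thm} and invokes no result from the works above. Appendix~\ref{app_compare} says which steps it shares with the original proof.

\paragraph{Notation.}
For a fixed symmetric positive definite matrix $B$, let $\|x\|=\la Bx,x\ra^{1/2}$ and $\|g\|_*=\la g,B^{-1}g\ra^{1/2}$. We write $[a]_+=\max\{a,0\}$.

\section{Problem Formulation}\label{sec_problem}

Given $X\subseteq\R^n$ and $F\colon X\to\R^n$, the VI asks for $x^*\in X$ with $\la F(x^*),x-x^*\ra\ge0$ for all $x\in X$. We work in the setting of \citet{crsn}.

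\begin{assumption}\label{asum_set}
The set $X$ is nonempty, closed, and convex, and its diameter is at most $D$.
\end{assumption}

\begin{assumption}[$(\delta,L)$-continuity]\label{asum_map}
For each $\delta>0$ there is $L(\delta)>0$ with
\[
\|F(x)-F(y)\|_*^2\le L^2(\delta)\|x-y\|^2+4L(\delta)\delta\qquad\forall x,y\in X.
\]
\end{assumption}

The accuracy of points $x_1,\dots,x_T\in X$ is measured by the residual function
\[
\epsilon_T=\max_{x\in X}\frac1T\sum_{k=0}^{T-1}\la F(x_{k+1}),x_{k+1}-x\ra .
\]
If $F$ is monotone, then $\epsilon_T$ dominates the dual gap $\max_{x\in X}\la F(x),\widehat x_T-x\ra$ at the average $\widehat x_T$ of these points. Monotonicity is not needed to bound $\epsilon_T$ itself.

\section{Algorithm and Its Regret}\label{sec_algo}

EGM starts from $H_0=0$ and a possibly random $v_0\in X$. With $m_k$ and $g_k$ denoting the oracle's estimates of $F(v_k)$ and $F(x_{k+1})$, it computes for $k\ge0$
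\begin{equation}\label{eq_egm}
\begin{aligned}
x_{k+1}&\in\argmin_{y\in X}\Big\{\la m_k,y\ra+\frac{H_k}2\|y-v_k\|^2\Big\},\\
v_{k+1}&\in\argmin_{y\in X}\Big\{\la g_k,y\ra+\frac{H_k}2\|y-v_k\|^2\Big\}.
\end{aligned}
\end{equation}
When $H_k=0$, any measurable choice of minimizers is allowed. Let $\cF_k$ be the sigma-algebra generated by everything observed or computed before $g_k$ is received.

\begin{assumption}\label{asum_stoch}
The errors $Y_k=m_k-F(v_k)$ and $Z_k=g_k-F(x_{k+1})$ satisfy
\[
\E[Z_k\mid\cF_k]=0,\qquad \E\|Z_k\|_*^2\le\sigma^2,\qquad \E\|Y_k\|_*^2\le\sigma^2\qquad\forall k\ge0.
\]
\end{assumption}

This holds for any unbiased oracle with variance at most $\sigma^2$ that draws a fresh sample at each call. These are also the three properties of the oracle used in the original proof (see Appendix~\ref{app_compare}).

To state the rules of \citet{crsn}, set $r_k^2=\|x_{k+1}-v_k\|^2+\|x_{k+1}-v_{k+1}\|^2$ and
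\[
\xi_k=\la g_k,x_{k+1}-v_{k+1}\ra+\frac{H_k}2\big(r_k^2-\|v_{k+1}-v_k\|^2\big),
\qquad
\xi_k'=\la g_k-m_k,x_{k+1}-v_{k+1}\ra .
\]
Given any diameter estimate $\hD>0$, the coefficient $H_{k+1}\ge H_k$ is the solution of
\begin{align*}
(H_{k+1}-H_k)\hD^2&=\big[2\xi_k-H_{k+1}r_k^2\big]_+ &&\text{(Rule~1)},\\
(H_{k+1}-H_k)\hD^2&=\big[2\xi_k'-H_{k+1}r_k^2\big]_+ &&\text{(Rule~2)},\\
(H_{k+1}^2-H_k^2)\hD^2&=\|g_k-m_k\|_*^2 &&\text{(Rule~3)}.
\end{align*}
The bounds involve the constants $\bar D_2^2=3D^2+\hD^2$, $\kappa=\bar D_2/\hD$, and
\begin{equation}\label{eq_const}
(\bar D_1^2,\ \theta)=
\begin{cases}
(3D^2+\hD^2,\ 1)&\text{for Rules~1 and~2},\\
(3D^2+2\hD^2,\ \kappa)&\text{for Rule~3}.
\end{cases}
\end{equation}

Fix $x\in X$. We follow the potential
\[
\Phi_k=2\sum_{j=0}^{k-1}\la g_j,x_{j+1}-x\ra+H_k\|x-v_k\|^2,\qquad \Phi_0=0.
\]
For $\lambda\ge0$, we measure how far the two oracle answers of iteration $k$ violate a Lipschitz condition with constant $\lambda$ by
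\[
w_k(\lambda)=\big[\|g_k-m_k\|_*^2-\lambda^2\|x_{k+1}-v_k\|^2\big]_+ .
\]
This quantity is nonincreasing in $\lambda$. The next two lemmas are deterministic: $m_k$ and $g_k$ may be any vectors.

\begin{lemma}\label{lem_step}
Under Assumption~\ref{asum_set}, each of Rules~1--3 gives, for all $k\ge0$,
\begin{align}
\Phi_{k+1}&\le\bar D_1^2H_{k+1},\label{eq_size}\\
H_{k+1}(\Phi_{k+1}-\Phi_k)&\le\kappa^2\,w_k(H_{k+1}/\theta).\label{eq_incr}
\end{align}
\end{lemma}

By relation~\eqref{eq_size}, a large potential forces a large $H_{k+1}$, and by relation~\eqref{eq_incr} the potential then grows slowly. Multiplying the two relations leads to the following bound.

\begin{lemma}\label{lem_regret}
Under Assumption~\ref{asum_set}, each of Rules~1--3 gives, for all $\lambda\ge0$ and $T\ge1$,
\[
\max_{x\in X}\sum_{k=0}^{T-1}\la g_k,x_{k+1}-x\ra
\le\bar D_1\bigg(\frac{\theta^2\lambda^2\bar D_1^2}4+\frac{\kappa^2}2\sum_{k=0}^{T-1}w_k(\lambda)\bigg)^{1/2}.
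\]
\end{lemma}

\section{Convergence Rate Analysis}\label{sec_rate}

For $\lambda=\sqrt2L(\delta)$, only the noise and the term $4L(\delta)\delta$ contribute to $w_k(\lambda)$. Taking expectations in Lemma~\ref{lem_regret} therefore gives the main theorem.

\begin{theorem}\label{thm_main}
Suppose that Assumptions~\ref{asum_set}, \ref{asum_map}, and~\ref{asum_stoch} hold, and run EGM~\eqref{eq_egm} with any of Rules~1--3 and any $\hD>0$. With the constants in~\eqref{eq_const} and $\bar L(\delta)=\theta L(\delta)$, for all $\delta>0$ and $T\ge1$,
\[
\E[\epsilon_T]\le
\frac{\bar L(\delta)\bar D_1^2}{\sqrt2\,T}
+\frac{2\sqrt{L(\delta)\delta}}{\sqrt T}\bigg[\frac{\bar D_1\bar D_2}{\hD}\bigg]
+\frac{\sigma}{\sqrt T}\bigg[D+\frac{\sqrt2\,\bar D_1\bar D_2}{\hD}\bigg].
\]
\end{theorem}

The quantities $\bar D_1$, $\bar D_2$, and $\bar L(\delta)$ are those of \citet[Theorem~4.1]{crsn}. Their bound has the same first term, $2\sqrt2$ in place of $2$ in the second, and $2$ in place of $\sqrt2$ in the third. It therefore follows from Theorem~\ref{thm_main} term by term. The same proof yields the rate for H\"older mappings.

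\begin{corollary}\label{cor_holder}
In Theorem~\ref{thm_main}, replace Assumption~\ref{asum_map} by $\|F(x)-F(y)\|_*\le M\|x-y\|^\nu$ on $X$, where $\nu\in[0,1]$. Then, for all $T\ge1$,
\[
\E[\epsilon_T]\le
2^{-\nu/2}M\kappa^{1-\nu}\theta^{\nu}\bigg[\frac{\bar D_1^2}T\bigg]^{\frac{1+\nu}2}
+\frac{\sigma}{\sqrt T}\bigg[D+\frac{\sqrt2\,\bar D_1\bar D_2}{\hD}\bigg].
\]
\end{corollary}

This implies Corollary~4.2 of \citet{crsn}, whose leading coefficient is at least $2^{1/2-\nu}\ge2^{-\nu/2}$.

\section{Conclusion}

The universality of EGM under Rules~1--3 follows from a bound on the size of one potential and a bound on its increment. Their product gives a regret bound on every sample path. The mapping and the noise enter only afterwards, through two second-moment computations. Any other rule satisfying relations~\eqref{eq_size} and~\eqref{eq_incr} has the same guarantee.

\appendix

\section{Comparison with \citet{crsn}}\label{app_compare}

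\emph{(i) Shared and removed steps.}
The one-step estimates behind Lemma~\ref{lem_step} are standard for EGM, and versions of them occur within their Lemmas~D.1 and~D.4. The two proofs differ in how these estimates are accumulated. Theirs examines the regimes $H_{k+1}\le\bar H$ and $H_{k+1}\ge\bar H$ for each rule, merges the results, applies a truncated telescoping identity (their Lemma~B.1), and solves a constrained minimization over $\bar H$. The induction in Appendix~\ref{app_regret} replaces these four steps. It is modeled on their Lemma~B.2, applied to the potential rather than to $H_k$. Their auxiliary projected sequence, its analysis (their Lemma~D.2), and the tuning of its step size are replaced by relation~\eqref{eq_split}, which is taken from \citet{ene}.

\medskip\noindent
\emph{(ii) The oracle model.}
They assume unbiasedness and variance at most $\sigma^2$ at each fixed point, and write $m_k=\widehat F(v_k,\omega_k)$ and $g_k=\widehat F(x_{k+1},\omega_{k+1})$. Read literally, this notation evaluates the oracle at $v_{k+1}$ with the sample that produced $v_{k+1}$. The bound $\E\|Y_k\|_*^2\le\sigma^2$, used in their Lemma~D.4, is then not automatic. Assumption~\ref{asum_stoch} covers fresh samples, and it covers this reuse whenever that bound holds. The following example shows that reuse without the bound makes the statement false, so our formulation loses nothing.

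Let $X$ be the unit disc, $B=I$, $D=\hD=2$, $v_0=0$, and $F\equiv e$ with $\|e\|=1$. Since $F$ is constant, we may take $L(\delta)=\delta=\sigma\in(0,1)$. Let the samples be independent and uniform on the unit circle, and put $p(\omega)=-(e+\sigma\omega)/\|e+\sigma\omega\|$. Define $\widehat F(x,\omega)=-e$ if $x=p(\omega)$, and $\widehat F(x,\omega)=e+\sigma\omega$ otherwise. For fixed $x$ the first case has probability zero, so the oracle is unbiased with variance $\sigma^2$. With reuse, almost surely $v_1=p(\omega_1)$ and $m_1=-e$. Also $\|g_0-m_0\|\le2\sigma$, which gives $H_1\le2\sigma$ under each rule. Comparing $x_2$ with $e$ in~\eqref{eq_egm} yields $\la e,x_2\ra\ge1-4\sigma$. Hence $\epsilon_2\ge1-2\sigma$, whereas the claimed bound would be $O(\sigma)$.

\section{Proofs for Section~\ref{sec_algo}}\label{app_algo}

\subsection{Proof of Lemma~\ref{lem_step}}

\begin{proof}
Fix $k$ and write $u=\|g_k-m_k\|_*$, $s=\|x_{k+1}-v_k\|$, and $d=H_{k+1}-H_k\ge0$. Let $b=2\xi_k-H_{k+1}r_k^2$ for Rule~1, and $b=2\xi_k'-H_{k+1}r_k^2$ for Rules~2 and~3. The first-order optimality conditions in~\eqref{eq_egm}, tested at $v_{k+1}$ and at $x$ respectively, read
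\begin{align*}
2\la m_k,x_{k+1}-v_{k+1}\ra&\le H_k\big(\|v_{k+1}-v_k\|^2-r_k^2\big),\\
2\la g_k,v_{k+1}-x\ra&\le H_k\big(\|x-v_k\|^2-\|x-v_{k+1}\|^2-\|v_{k+1}-v_k\|^2\big).
\end{align*}
The first says that $\xi_k\le\xi_k'$. Since $2H_{k+1}\xi_k'\le u^2+H_{k+1}^2\|x_{k+1}-v_{k+1}\|^2$, we obtain
\begin{equation}\label{eq_b}
H_{k+1}b\le u^2-H_{k+1}^2s^2 .
\end{equation}
The second, together with $\xi_k\le\xi_k'$ and Assumption~\ref{asum_set}, gives
\begin{equation}\label{eq_phi}
\Phi_{k+1}-\Phi_k\le2\xi_k-H_{k+1}r_k^2+d\big(r_k^2+\|x-v_{k+1}\|^2\big)\le b+3D^2d .
\end{equation}

\emph{Rules~1 and~2} state that $\hD^2d=[b]_+$. Hence $b+3D^2d\le\bar D_1^2d=\kappa^2[b]_+$, and relation~\eqref{eq_incr} follows from~\eqref{eq_b} and~\eqref{eq_phi}.

\emph{Rule~3} implies $\hD^2H_{k+1}d\le u^2\le2\hD^2H_{k+1}d$. The lower bound and~\eqref{eq_b} give $H_{k+1}(b+3D^2d)\le\kappa^2u^2-H_{k+1}^2s^2$, which proves~\eqref{eq_incr}. The upper bound and~\eqref{eq_b} give $b\le2\hD^2d$ (if $H_{k+1}=0$, then $g_k=m_k$ and $b=0$). So again $b+3D^2d\le\bar D_1^2d$.

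Thus every rule satisfies $\Phi_{k+1}-\Phi_k\le\bar D_1^2(H_{k+1}-H_k)$ for all $k$. Summing from $\Phi_0=H_0=0$ proves~\eqref{eq_size}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem_regret}}\label{app_regret}

\begin{proof}
Define the nondecreasing sequence $U_k\ge0$ by
\[
U_0=\theta\lambda\bar D_1^2,\qquad U_{k+1}^2=U_k^2+2\kappa^2\bar D_1^2\,w_k(\lambda).
\]
We show by induction that $\Phi_k\le U_k$. This is clear for $k=0$. In the induction step we may assume $\Phi_k\le U_k<\Phi_{k+1}$. Then $\Phi_{k+1}>U_0$, so relation~\eqref{eq_size} gives $H_{k+1}/\theta>\lambda$. By relations~\eqref{eq_size} and~\eqref{eq_incr},
\[
\Phi_{k+1}^2-U_k^2=(\Phi_{k+1}+U_k)(\Phi_{k+1}-U_k)
\le2\bar D_1^2H_{k+1}(\Phi_{k+1}-\Phi_k)
\le2\kappa^2\bar D_1^2\,w_k(\lambda).
\]
Hence $\Phi_{k+1}\le U_{k+1}$. It follows that $\sum_{k<T}\la g_k,x_{k+1}-x\ra\le\Phi_T/2\le U_T/2$ for every $x\in X$, which is the claim.
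\end{proof}

\section{Proofs for Section~\ref{sec_rate}}

\subsection{Proof of Theorem~\ref{thm_main}}\label{app_thm}

\begin{proof}
Let $L,\eta\ge0$ be any constants such that
\begin{equation}\label{eq_cont}
\|F(x)-F(y)\|_*^2\le L^2\|x-y\|^2+\eta^2\qquad\forall x,y\in X.
\end{equation}
Since $F(x_{k+1})=g_k-Z_k$ and $\|x-v_0\|\le D$ on $X$,
\begin{equation}\label{eq_split}
T\epsilon_T\le\max_{x\in X}\sum_{k=0}^{T-1}\la g_k,x_{k+1}-x\ra
+D\bigg\|\sum_{k=0}^{T-1}Z_k\bigg\|_*
+\sum_{k=0}^{T-1}\la Z_k,v_0-x_{k+1}\ra .
\end{equation}
The vectors $v_0$, $x_{k+1}$, $Y_k$, and $Z_0,\dots,Z_{k-1}$ are $\cF_k$-measurable, and $\E[Z_k\mid\cF_k]=0$. So the last sum has mean zero, and expanding the squares gives
\[
\E\bigg\|\sum_{k=0}^{T-1}Z_k\bigg\|_*^2\le T\sigma^2,\qquad \E\|Z_k-Y_k\|_*^2\le2\sigma^2 .
\]
Next, $g_k-m_k=[F(x_{k+1})-F(v_k)]+[Z_k-Y_k]$, so relation~\eqref{eq_cont} yields
\[
w_k(\sqrt2L)\le2\eta^2+2\|Z_k-Y_k\|_*^2 .
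\]
Bound the first term of~\eqref{eq_split} by Lemma~\ref{lem_regret} with $\lambda=\sqrt2L$, and take expectations. By concavity of the square root,
\begin{equation}\label{eq_final}
\E[\epsilon_T]\le\frac{\bar D_1}{\sqrt T}
\bigg(\frac{\theta^2L^2\bar D_1^2}{2T}+\kappa^2\eta^2+2\kappa^2\sigma^2\bigg)^{1/2}
+\frac{D\sigma}{\sqrt T}.
\end{equation}
The theorem follows on setting $L=L(\delta)$ and $\eta^2=4L(\delta)\delta$ and bounding the root of the sum by the sum of the roots.
\end{proof}

\subsection{Proof of Corollary~\ref{cor_holder}}

\begin{proof}
Let $\rho=\theta\bar D_1/(\kappa\sqrt{2T})$. The inequality $t^\nu\le\nu t+1-\nu$, applied to $t=\|x-y\|^2/\rho^2$, shows that relation~\eqref{eq_cont} holds with $L^2=\nu M^2\rho^{2\nu-2}$ and $\eta^2=(1-\nu)M^2\rho^{2\nu}$. The first two terms under the root in~\eqref{eq_final} then add up to $\kappa^2M^2\rho^{2\nu}$. Therefore
\[
\E[\epsilon_T]\le\frac{\kappa\bar D_1\big(M\rho^\nu+\sqrt2\,\sigma\big)+D\sigma}{\sqrt T},
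\]
and substituting $\rho$ completes the proof.
\end{proof}

\end{document}
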